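# The LS-CD Hybrid Conjugate Gradient Method Can Be Polynomially Faster Than Both of Its Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid conjugate gradient methods are meant to improve on the formulas from which they are built, but their theory usually gives only global convergence. We compare the LS-CD hybrid with the LS and CD methods on narrow valleys $f=\varphi+\kappa c^2/2$, as $\kappa\to\infty$, when the floor $c=0$ is a positively curved hypersurface. All three use a nearly exact line search that never overshoots, and no forced restarts. After entering the valley, the hybrid follows the steepest descent curve of the floor. If this curve ends at a nondegenerate minimizer, the hybrid approaches it in $(C+o(1))\kappa^{1/3}$ iterations, with $C$ explicit. Both parents set off along a geodesic instead. CD needs $\Omega(\kappa^{1/2})$ iterations. In three or more variables, LS jams for $\Theta(\kappa)$ iterations if the geodesic stops descending on a slightly convex level set. All three behaviors occur on one family of Rosenbrock-type quartics, for an open set of starting points.

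## 1. Introduction

We study the unconstrained problem

$$\min_{x\in R^n} f(x),\tag{1}$$

where $f$ is smooth with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The Liu-Storey (LS) [1] and conjugate descent (CD) [2] parameters are

$$\beta_k^{\rm LS}=-\frac{g_k^T(g_k-g_{k-1})}{d_{k-1}^Tg_{k-1}},\qquad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{d_{k-1}^Tg_{k-1}}.\tag{3}$$

Following earlier hybrids [3–6], Yang, Luo, and Dai [7] studied

$$\beta_k^{\text{LS-CD}}=\max\{0,\min\{\beta_k^{\rm LS},\beta_k^{\rm CD}\}\}.\tag{4}$$

They proved global convergence under a Wolfe-type search that accepts only nonpositive slopes. They also reported that (4) beats both parents on some test problems.

The usual argument for hybrids goes back to Powell. Methods of CD type can jam, taking many short steps in poor directions, while methods of LS type tend to restart themselves after a short step [8]. The latter can, however, fail to converge on specially constructed functions [9, 10]. A hybrid is therefore expected to be as safe as CD and about as fast as LS. This leaves open whether it can be substantially faster than both.

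We answer this question for the valley functions

$$f(x)=\varphi(x)+\frac{\kappa}{2}c(x)^2,\qquad \kappa\to\infty.\tag{5}$$

They include the Penalty I and Rosenbrock functions [11], which underlie two of the three large test problems in [7]. Let NI be the number of iterations needed to reach a small fixed gradient tolerance, using the nearly exact line search of Section 2. For a Rosenbrock-type quartic in any dimension $n\ge3$, and for an open set of starting points, we prove

$${\rm NI}_{\text{LS-CD}}=\Theta(\kappa^{1/3}),\qquad {\rm NI}_{\rm CD}=\Omega(\kappa^{1/2}),\qquad {\rm NI}_{\rm LS}=\Omega(\kappa).\tag{6}$$

Each estimate comes from a general theorem on positively curved valleys.

- The hybrid restarts itself every fourth step, and each restart realigns it with the steepest descent direction of the floor.
- CD climbs the outer wall and follows a geodesic with shrinking steps.
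- LS locks into a pattern of eleven steps that contains no restart, and also follows a geodesic. Under a curvature condition, when that geodesic stops descending, LS keeps moving almost along a level set.

Thus LS, the parent that is supposed to prevent jamming, can itself jam.

With exact searches, LS coincides with the Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel methods, CD with the Fletcher-Reeves and Dai-Yuan methods, and (4) with the hybrid of [4]. Our upper bound also covers $\beta_k^{\rm LS+}=\max\{0,\beta_k^{\rm LS}\}$. So (6) also separates PRP from its truncation PRP+ [5] by a factor of order at least $\kappa^{2/3}$.

The closest quantitative work known to us is the following. Luenberger [12] showed that conjugate gradients with periodic restarts have a local rate on penalty functions that is independent of $\kappa$. Das Gupta et al. [13] gave strongly convex examples on which a few steps of PRP or Fletcher-Reeves do no better than steepest descent. Brooks [14] measured iteration counts corresponding to about $\kappa^{0.33}$ for the Levenberg-Marquardt method in a curved valley. We know of no earlier polynomial separation of a hybrid from both of its parents. Our results are asymptotic in $\kappa$. They do not cover a fixed Wolfe tolerance or floors of higher codimension.

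Section 2 states the algorithms and assumptions. Section 3 analyzes the hybrid, and Section 4 analyzes its parents. Section 5 treats test problems and proves (6).

## 2. Description of Algorithm

**Algorithm 1.**

*Step 0.* Choose $x_0$, a tolerance $\varepsilon\ge0$, a number $0\le\sigma\le\kappa^{-2}$, and one of the rules LS-CD, LS+, LS, CD. Put $d_0=-g_0$ and $k=0$.

*Step 1.* If $\|g_k\|\le\varepsilon$, stop and put ${\rm NI}(\varepsilon)=k$.

*Step 2.* Choose any $\alpha_k>0$ such that

$$\sigma g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k,\qquad g(x_k+\alpha d_k)^Td_k\le0\quad(0\le\alpha\le\alpha_k).\tag{7}$$

*Step 3.* Compute $x_{k+1}$ and $d_{k+1}$ from (2) with the chosen rule. Increase $k$ and return to Step 1.

Condition (7) is the one-sided slope condition of [7], with small $\sigma$ and with the slope nonpositive on the whole segment. The first local minimizer on the ray satisfies it. Our results hold for every choice of steps satisfying (7), so an Armijo test may be added. We put ${\rm NI}=\infty$ if the algorithm never stops.

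We make the following assumptions on (5), with $n\ge2$.

(H2.1) The functions $\varphi,c:R^n\to R$ are $C^3$, and $\nabla c\ne0$ on $M=\{c=0\}$. The function $\varphi$ is bounded below, and its sublevel sets in $M$ are compact.

(H2.2) $v^T\nabla^2c(z)v>0$ for every $z\in M$ and every nonzero $v$ tangent to $M$ at $z$.

(H2.3) The point $x_0$ does not depend on $\kappa$. Either $x_0\in M$, and we put $z_0=x_0$, or the ray from $x_0$ in the direction $-c(x_0)\nabla c(x_0)$ meets $M$ at a point $z_0$, with the derivative of $c$ along the ray nonzero on $[x_0,z_0]$. The point $z_0$ is not critical for $\varphi|_M$.

Near $M$ define

$$\lambda=\frac{\nabla\varphi^T\nabla c}{\|\nabla c\|^2},\qquad T=\nabla\varphi-\lambda\nabla c,\qquad \mu=\lambda+\kappa c .$$

Then $g=T+\mu\nabla c$ is an orthogonal decomposition, and $T$ is independent of $\kappa$. Put

$$\gamma=\|T\|,\qquad u=-T/\gamma,\qquad q(x,v)=v^T\nabla^2c(x)v,\qquad h(x,v)=v^TT'(x)v .$$

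On $M$, the field $T$ is the gradient of $\varphi|_M$, and $h(z,v)$ is the second derivative of $\varphi$ along the geodesic with velocity $v$.

Throughout, $\kappa$ is large. The pairs $(x,v)$ under consideration lie in a fixed compact set on which $\nabla c\ne0$ and $q>0$. Implied constants may depend on this set and on $\varphi,c,x_0$, but not on $\kappa$, $k$, or the chosen steps. We write $X\asymp Y$ for $X=\Theta(Y)$.

## 3. Convergence Rate of the LS-CD Algorithm

We omit the index $k$ and mark the next iterate by $+$. Let $v=\pm d/\|d\|$, $S=-g^Tv$, and $\rho=\beta_+/\beta_+^{\rm CD}$. Since the formulas (3) share their denominator,

$$d_+=-g_++\rho\,\frac{\|g_+\|^2}{S}\,v,\qquad \rho^{\rm LS}=1-\frac{g_+^Tg}{\|g_+\|^2}.\tag{8}$$

CD uses $\rho=1$, and the hybrid clips $\rho^{\rm LS}$ to $[0,1]$. By (7), $g_+^Tv=-rS$ with $0\le r\le\sigma$. Hence $g_+^Td_+=-\|g_+\|^2(1+\rho r)$, and $d_+$ is a descent direction whenever $\rho=O(1)$.

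For a direction nearly tangent to $M$, choose the sign of $v$ so that the floor slope $p=-T^Tv$ is positive. Define

$$\ell=\Big(\frac{2p}{\kappa q^2}\Big)^{1/3},\quad H=\frac{q\ell\mu}{p},\quad A=\frac{\nabla c^Tv}{q\ell},\quad \eta=\frac{h\ell}{p},\quad \nu=\frac{\gamma q\ell}{p\|\nabla c\|}.\tag{9}$$

Here $\ell=O(\kappa^{-1/3})$ is the natural step length, $H$ is the scaled offset from the floor, and $A$ is the scaled angle with the floor. Note that $S=p(1-HA)$.

For $HA\ne1$, consider the cubic

$$P(X)=X^3+(H-A^2)X-1 .$$

Let $B$ be its first root to the right of $A$ if $HA<1$, and its first root to the left of $A$ if $HA>1$. Call $(H,A)$ *regular* if $B$ is simple and $A+B\ne0$. On the open set of regular points define the smooth functions

$$F(H,A)=\Big(\frac1B,\,-\frac{H}{A+B}\Big),\qquad \tau=B-A,\qquad \vartheta=B\Big(B+\frac{H}{A+B}\Big).\tag{10}$$

The equation $P(B)=0$ gives

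$$1-HB=B\tau(A+B)\ne0,\qquad \vartheta=\frac{B^2(1-HA)}{1-HB}.\tag{11}$$

**Lemma 2.** *Let $\mathcal R$ be a compact set of regular points. There are $e_0,C_0>0$, depending only on $\mathcal R$, with the following property. Suppose that $(H,A)\in\mathcal R$, $\ell/p=O(1)$, and $e:=|\eta|+\nu^2\le e_0$. Let $E$ denote any quantity bounded in norm by $C_0e+O(\ell)$. Then*

$$x_+=x+(\tau+E)\ell v,\quad f-f_+\asymp p\ell,\quad \frac{q\ell\mu_+}{p}=\frac1B+E,\quad \rho^{\rm LS}=1-HB+E.\tag{12}$$

*If $\rho=\rho^{\rm LS}$, then also*

$$(H_+,A_+)=F(H,A)+E,\tag{13}$$

$$p_+=p\big[1-(\tau+E)\eta+(\vartheta+E)\nu^2\big]+O(\ell^2),\tag{14}$$

$$v_+=v+O(\ell)\nabla c(x)+O(\ell^2/p).\tag{15}$$

*For other values of $\rho$, the statement holds with $|\rho-\rho^{\rm LS}|$ added to $e$.*

*Proof.* Let $x(t)=x+t\ell v$ with $t$ bounded, and keep $p,q,\ell$ fixed. Taylor's formula gives

$$\frac{\nabla c(x(t))^Tv}{q\ell}=A+t+O(\ell),\qquad -T(x(t))^Tv=p(1-\eta t)+O(\ell^2).$$

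Since $\kappa q^2\ell^3=2p$, the derivative of $q\ell\mu(x(t))/p$ is $2(A+t)+O(\ell)+O(\ell^2/p)$. Therefore

$$\frac{q\ell\mu(x(t))}{p}=H+2At+t^2+O(\ell),\qquad \frac{g(x(t))^Tv}{p}=P(A+t)+\eta t+O(\ell).$$

The search moves with $t$ of the sign of $S$, which is the sign of $\tau$. Uniformly on $\mathcal R$, the function ${\rm sign}(\tau)P(A+t)$ is negative before $\tau$ and positive just after it. In both ranges its size is at least a constant times $|t-\tau|$. Also $\sigma=O(\ell)$, because $\ell/p=O(1)$ implies $\kappa^{-1/2}=O(\ell)$. Thus (7) forces $t=\tau+E$, and the first three claims in (12) follow.

Put $U=p\|\nabla c\|/(q\ell)$. Then $1/U=O(1)$, $p/U=O(\ell)$, and $\nu=\gamma/U$. The orthogonal vectors $T$ and $\nabla c$ change by $O(\ell)$ during the step, so

$$\|g_+\|^2=U^2(B^{-2}+E),\qquad g_+^Tg=U^2(H/B+E).$$

This gives $\rho^{\rm LS}$. By (8) and (11), $d_+$ is parallel to

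$$\tilde v=v-\frac{S g_+}{\rho\|g_+\|^2}=v-(\vartheta+E)\frac{p}{U^2}\,g_+ .$$

Since $g_+^Tv=O(\sigma p)$, we have $\|\tilde v\|=1+O(\ell^2)$. Taking inner products yields

$$\nabla c_+^T\tilde v=q\ell\,(B-\vartheta/B+E),\qquad -T_+^T\tilde v=p(1-\eta t)+(\vartheta+E)p\nu^2+O(\ell^2).$$

The second quantity is positive. Hence $v_+=\tilde v/\|\tilde v\|$, and (14) holds. Formula (15) follows from $p\gamma_+/U^2=O(\ell^2/p)$. Finally, $p,q,\ell$ change by factors $1+E$, and $B-\vartheta/B=-H/(A+B)$. This proves (13). $\square$

**Lemma 3.** *Suppose that (H2.1)–(H2.3) hold. For each of the four rules there is $j\le2$ such that $x_j=z_0+O(1/\kappa)$ and, at iteration $j$,*

$$|H|+|A|+\|v-u\|=O(\kappa^{-1/3}).$$

*Moreover, $c(x_k)=O(\kappa^{-1/2})$ for all $k\ge j$.*

*Proof.* Let $T_0=T(z_0)$, and let $\hat n$ be the unit normal at $z_0$. We first find $i\in\{0,1\}$ and a vector $\bar g=T_0+N\hat n$, independent of $\kappa$, such that

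$$(x_i,g_i,d_i)=(z_0,\bar g,-\bar g)+O(1/\kappa).$$

If $x_0\in M$, take $i=0$. Otherwise, the first unit direction $v_0$ differs from that in (H2.3) by $O(1/\kappa)$, and the slope along it is $\kappa cc'+O(1)$. So (7) gives $x_1=z_0+O(1/\kappa)$ and $\mu(x_1)=O(1)$. The ray is transversal to $M$, so the relation $g_1^Tv_0=O(\sigma\kappa)=O(1/\kappa)$ determines $\mu(x_1)$ up to $O(1/\kappa)$. Also $\beta_1=O(\kappa^{-2})$ and $\|d_0\|=O(\kappa)$. Thus $i=1$ works.

If $N=0$, take $j=i$. If $N\ne0$, the second derivative of $f$ along $d_i$ is of order $\kappa$ near $z_0$. The next step therefore has length $O(1/\kappa)$, and $g_{i+1}^T\bar g=O(1/\kappa)$. It follows that

$$g_{i+1}=T_0-\frac{\|T_0\|^2}{N}\hat n+O(1/\kappa),\qquad \beta_{i+1}=\frac{\|T_0\|^2}{N^2}+O(1/\kappa)$$

for every rule. Hence $d_{i+1}=-(1+\|T_0\|^2/N^2)T_0+O(1/\kappa)$, and we take $j=i+1$.

In both cases $\mu=O(1)$ and $v=u+O(1/\kappa)$, which gives the stated estimate. The last claim follows from $f_k\le f_j=O(1)$ and the lower bound on $\varphi$. $\square$

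Let $\xi\approx0.682328$ and $\chi\approx1.224368$ be the real roots of $\xi^3+\xi=1$ and $\chi^3-\xi\chi=1$. The orbit of the origin under $F$ begins

$$(0,0)\mapsto(1,0)\mapsto(1/\xi,-1/\xi).\tag{16}$$

At these three points $H-A^2$ equals $0,1,-\xi$. Each cubic has a single real root, namely $B=1,\xi,\chi$, and the points are regular. Their values of $\tau$ add up to

$$\Lambda=1+\xi+\xi^{-1}+\chi\approx4.37227 .$$

Put $\omega=(\kappa\gamma^2)^{-1/3}$. Call an iterate *aligned* if $|H|+|A|+\|v-u\|\le C_1\omega$.

**Lemma 4.** *For every sufficiently large $C_1$ there is $\omega_0>0$ such that the following holds for LS-CD and LS+. If iterate $k$ is aligned and $\omega\le\omega_0$, then iterate $k+4$ is aligned, the intermediate points lie within $O(\ell)$ of $x_k$, and*

$$x_{k+4}=x_k+\Lambda\ell\,(u+O(\omega)),\qquad f_k-f_{k+4}=\Omega(\gamma\ell),\qquad \|g_{k+4}\|\le2\gamma(x_{k+4}).\tag{17}$$

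*Proof.* We have $p\asymp\gamma$, $\omega\asymp\ell/\gamma$, $\ell=O(\omega)$, and $\omega\ell^2\asymp1/\kappa$. Thus Lemma 2 applies near the points (16), with errors $O(\omega)$.

After the first step, $\rho^{\rm LS}=1+O(\omega)$, so clipping changes it by $O(\omega)$. After the second, $\rho^{\rm LS}=1-\xi+O(\omega)$ lies in $(0,1)$. After the third, $\rho^{\rm LS}=1-\chi/\xi+O(\omega)$ is negative. Hence

$$x_{k+3}=x_k+\Lambda\ell(u+O(\omega)),\qquad \|g_{k+3}\|\asymp\gamma/\ell,\qquad d_{k+3}=-g_{k+3},$$

and $f$ has decreased by $\Omega(\gamma\ell)$.

The direction $d_{k+3}$ is almost normal to $M$, so the second derivative in that unit direction is of order $\kappa$. The fourth step therefore has length $O(\gamma/(\kappa\ell))=O(\ell^2)$. With $\hat n$ the unit normal at $x_{k+4}$, write the orthogonal decompositions

$$g_{k+4}=T_4+N\hat n,\qquad g_{k+3}=\tilde T+\tilde N\hat n .$$

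The normal turns by $O(\ell^2)$ in this step. Thus both $T_4$ and $\tilde T$ equal $-\gamma(u+O(\omega))$, and $|\tilde N|\asymp\gamma/\ell$. By (7),

$$g_{k+4}^Tg_{k+3}=O(\sigma\gamma^2/\ell^2)=O(\gamma^2\omega).$$

Consequently,

$$N\tilde N=-\gamma^2(1+O(\omega)),\qquad N=O(\gamma\ell),\qquad \beta_{k+4}\tilde N^2=\gamma^2(1+O(\omega)).$$

The normal component of $d_{k+4}$ is therefore

$$-\frac{N\tilde N+\beta_{k+4}\tilde N^2}{\tilde N}=O(\gamma\ell\omega),$$

and its tangential component is $\gamma(u+O(\omega))$. This proves (17), and it gives $|H|+|A|+\|v-u\|=O(\omega)$ at iterate $k+4$.

The last estimate used only $\|x_{k+3}-x_k\|=O(\ell)$ and $\|g_{k+3}\|\asymp\gamma/\ell$. The constants in these bounds do not depend on $C_1$ once $C_1\omega_0$ is small. Since $\omega$ changes by a factor $1+O(\omega)$, the new iterate is aligned if $C_1$ is large. $\square$

**Theorem 5.** *Suppose that (H2.1)–(H2.3) hold. Let $z(s)$, $0\le s<s_\infty$, be the steepest descent curve of $\varphi|_M$ from $z_0$, parametrized by arc length, and put*

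$$I(s)=\int_0^s\Big(\frac{q(z,z')^2}{2\gamma(z)}\Big)^{1/3}ds' .$$

*For each $s<s_\infty$, LS-CD and LS+ follow $z([0,s])$ within distance $O(\kappa^{-1/3})$, and take $(4/\Lambda)I(s)\kappa^{1/3}+O(1)$ iterations to do so. If the curve ends at a local minimizer $z_*$ of $\varphi|_M$ with positive definite Hessian, then $I(s_\infty)<\infty$, and there is a constant $K$ such that*

$${\rm NI}(K\kappa^{-1/2})=\Big(\frac{4}{\Lambda}I(s_\infty)+o(1)\Big)\kappa^{1/3}.\tag{18}$$

*Proof.* Near $z([0,s])$, the function $\gamma$ is bounded below. By Lemmas 3 and 4, the iterates $k=j,j+4,\dots$ satisfy there

$$x_{k+4}=x_k+\kappa^{-1/3}W(x_k)+O(\kappa^{-2/3}),\qquad W=\Lambda\Big(\frac{2\gamma}{q(x,u)^2}\Big)^{1/3}u .$$

This is Euler's scheme for the $C^1$ field $W$, whose trajectory from $z_0$ reaches $z(s)$ at time $I(s)/\Lambda$. The discrete Gronwall inequality proves the first claim. During this phase, $\|g_k\|\ge\gamma(x_k)$ is bounded below.

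Now suppose that the curve ends at $z_*$. In gradient flow time, $\gamma$ decays exponentially, so $I(s_\infty)=O(\int\gamma^{2/3}dt)$ is finite. For $z\in M$ near $z_*$,

$$\varphi(z)-\varphi(z_*)\asymp\gamma(z)^2\asymp\|z-z_*\|^2 .$$

By (17), the end point of each cycle has $\mu=O(1)$, and hence lies within $O(1/\kappa)$ of $M$. Take $K$ large. At such a point near $z_*$, as long as $\gamma\ge K\kappa^{-1/2}/2$, we have $\omega\le\omega_0$ and

$$\Delta_k:=f_k-\varphi(z_*)\asymp\gamma^2\asymp\|x_k-z_*\|^2 .$$

Start from the iterate near $z(s)$, with $s$ close to $s_\infty$. Since $\Delta_k$ decreases and each cycle has length $o(1)$, the iterates stay near $z_*$. By (17),

$$\Delta_k-\Delta_{k+4}=\Omega(\kappa^{-1/3}\Delta_k^{2/3}).$$

Thus $\Delta_k^{1/3}$ falls by $\Omega(\kappa^{-1/3})$ per cycle. After $O(1+\kappa^{1/3}(\varphi(z(s))-\varphi(z_*))^{1/3})$ further cycles we have $\gamma<K\kappa^{-1/2}/2$, and then $\|g\|\le K\kappa^{-1/2}$. Letting $\kappa\to\infty$ and then $s\to s_\infty$ proves (18). $\square$

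## 4. Jamming of the CD and LS Algorithms

Let $\zeta$ be the unit speed geodesic of $M$ with $\zeta(0)=z_0$ and $\zeta'(0)=u(z_0)$.

**Lemma 6.** *For each $\kappa$, let $(X_i,V_i)$ be a finite sequence in a fixed compact set such that*

$$X_{i+1}=X_i+t_iV_i+O(t_i^2),\qquad V_{i+1}=V_i+O(t_i)\nabla c(X_i)+O(t_i^2),$$

*where $t_i>0$ and $\sum t_i=O(1)$. Suppose that $\max t_i\to0$, $\max|c(X_i)|\to0$, and $(X_0,V_0)\to(z_0,u(z_0))$. Then $(X_i,V_i)-(\zeta,\zeta')(t_0+\dots+t_{i-1})\to0$ uniformly in $i$.*

*Proof.* The piecewise linear interpolants are uniformly Lipschitz. Any subsequential limit $(X,V)$ satisfies $c(X)=0$ and $X'=V$. Weak convergence of the derivatives shows that $V'$ is parallel to $\nabla c(X)$ almost everywhere. Differentiating $c(X)=0$ twice gives

$$X''=-q(X,X')\,\nabla c/\|\nabla c\|^2 .\tag{19}$$

This is the geodesic equation, whose solution is unique. $\square$

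**Theorem 7.** *Suppose that (H2.1)–(H2.3) hold. There is $s_0>0$ such that the CD path from $x_j$ needs $\Theta(\kappa^{1/2})$ iterations to cover length $s_0$, and this part of the path converges to $\zeta([0,s_0])$. Moreover, ${\rm NI}_{\rm CD}(\varepsilon)=\Omega(\kappa^{1/2})$ for $\varepsilon<\gamma(z_0)/2$.*

*Proof.* Let $\gamma_0=\gamma(z_0)$ and $q_0=q(z_0,u(z_0))$, and put $m=\kappa\gamma_0^2/(2q_0\mu^3)$. By Lemmas 2 and 3, iterate $j+1$ has $m=1+o(1)$ and $S=\gamma_0+o(1)$. Fix a small $\delta>0$, and consider the following iterates for as long as

$$\|x-z_0\|+\|v-u(z_0)\|+|S-\gamma_0|\le\delta .\tag{20}$$

We show inductively that $\mu$ increases, so that $0<m\le1+o(1)$.

Put $t^*=\gamma_0/(q_0\mu)$. Then $t^*\to0$. Also $\kappa t^*\to\infty$, because $\mu=O(\kappa^{1/2})$ by Lemma 3. At the current iterate, $\mu\nabla c^Tv=p-S=O(\delta)$. Along $x(t)=x+tt^*v$ with $0\le t\le2$, we obtain successively

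$$\nabla c(x(t))^Tv=q_0t^*(t+O(\delta)),\qquad \mu(x(t))=\mu\,[1+m(t^2+O(\delta))],$$

$$g(x(t))^Tv=\gamma_0\,[-1+t+mt^3+O(\delta)].$$

Thus (7) gives $0.6\le t\le1.1$. The step length $t_k$ is of order $1/\mu$, and

$$\mu_+^3-\mu^3\asymp m\mu^3\asymp\kappa .$$

This continues the induction. It also shows that $\mu(x_{j+i})\asymp(\kappa i)^{1/3}$, so $i$ steps cover a length of order $\kappa^{-1/3}i^{2/3}$.

By (8), the next direction is $\tilde v=v-Sg_+/\|g_+\|^2$. It satisfies $\|\tilde v\|=1+O(t_k^2)$ and $-g_+^T\tilde v=S(1+r)$. Hence

$$v_+=v+O(t_k)\nabla c+O(t_k^2),\qquad S_+=S+O(t_k^2).$$

Therefore (20) persists over some fixed length $s_0$, and covering this length takes $\Theta(\kappa^{1/2})$ steps. Meanwhile $\|g_k\|\ge\gamma_0/2$. Lemma 6 identifies the limit path. $\square$

The LS method does not restart at the end of (16). It continues along the orbit of $F$, and this orbit is trapped. Let $R_1,\dots,R_{11}$ be the rectangles given by the $H$ and $A$ columns of Table 1, and put $R_{12}=R_1$. The entries of the table are exact decimals.

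**Table 1: Trapping rectangles for $F$, with enclosures of $B$ and $D=A+B$.**

| $i$ | $H$ | $A$ | $B$ | $D$ |
|---|---|---|---|---|
| 1 | [0.1440, 0.1661] | [−0.0800, −0.0615] | [0.9459, 0.9542] | [0.8668, 0.8919] |
| 2 | [1.0479, 1.0573] | [−0.1917, −0.1614] | [0.6734, 0.6792] | [0.4847, 0.5148] |
| 3 | [1.4723, 1.4851] | [−2.1814, −2.0355] | [−1.6355, −1.3929] | [−3.8169, −3.4284] |
| 4 | [−0.7180, −0.6114] | [0.3857, 0.4332] | [1.2492, 1.2953] | [1.6349, 1.7285] |
| 5 | [0.7720, 0.8006] | [0.3537, 0.4392] | [0.7794, 0.8099] | [1.1331, 1.2491] |
| 6 | [1.2347, 1.2831] | [−0.7066, −0.6180] | [0.7109, 0.7609] | [0.0394, 0.1073] |
| 7 | [1.3142, 1.4067] | [−32.57, −11.50] | [−32.55, −11.43] | [−65.12, −22.93] |
| 8 | [−0.0875, −0.0307] | [0.0201, 0.0614] | [1.0103, 1.0305] | [1.0304, 1.0919] |
| 9 | [0.9703, 0.9899] | [0.0281, 0.0850] | [0.6854, 0.6930] | [0.7135, 0.7780] |
| 10 | [1.4429, 1.4591] | [−1.3874, −1.2471] | [1.0320, 1.1596] | [−0.2333, −0.2096] |
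| 11 | [0.8623, 0.9691] | [6.184, 6.962] | [6.118, 6.911] | [12.302, 13.873] |

**Lemma 8.** *Every point of $R_i$ is regular, and $F(R_i)\subset{\rm int}\,R_{i+1}$. Also $F^4(0,0)\in{\rm int}\,R_1$. For any choice of one point in each of the eleven rectangles,*

$$1<\sum_{i=1}^{11}\tau_i<10,\qquad \sum_{i=1}^{11}\vartheta_i>100 .\tag{21}$$

*Proof.* The equation $P(B)=0$ reads $\psi(B)=H-A^2$, where $\psi(B)=1/B-B^2$. The function $\psi$ decreases on $B>0$ and increases on $B<-2^{-1/3}$, with nonzero derivative on both intervals. Moreover, $\psi<-1.8$ on $B<0$. This identifies the selected root:

- In all rows except 3, 7, and 11, we have $HA<1$ and $H-A^2>-1$. The positive root is the only real root.
- In rows 3 and 7, we have $P(A)<0$, $A<-2^{-1/3}$, and $H-A^2<-2$. The selected root is the one below $-2^{-1/3}$.
- In row 11, we have $HA>1$ and $A>0$. The selected root is the positive one.

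The $B$ column is now verified by comparing $\psi$ at its endpoints with the range of $H-A^2$. For example, in row 1,

$$\psi(0.9542)<0.1376\le H-A^2<0.1624<\psi(0.9459).$$

The $D$ column is the sum of the $A$ and $B$ columns, except in rows 1, 2, 6, and 10. In those rows, the $A$ and $B$ columns show that

$$\frac{\partial D}{\partial H}=-\frac{B^2}{1+2B^3}<0,\qquad \frac{\partial D}{\partial A}=\frac{1+2B^2(A+B)}{1+2B^3}>0 .$$

The enclosure of $D$ therefore follows from the two inequalities

$$\psi(D_{\min}-A_{\min})\ge H_{\max}-A_{\min}^2,\qquad \psi(D_{\max}-A_{\max})\le H_{\min}-A_{\max}^2,$$

which hold for the listed entries. In every row, the resulting intervals for $1/B$ and $-H/D$ lie strictly inside the next $H$ and $A$ intervals. In particular, row 11 gives intervals inside $[0.1446,0.1635]$ and $[-0.0788,-0.0621]$.

Continuing (16) gives the regular point $F^3(0,0)\approx(0.81675,\,6.07607)$, and then $F^4(0,0)\approx(0.16605,\,-0.06751)$. Each coordinate is correct to within $10^{-5}$, so $F^4(0,0)\in{\rm int}\,R_1$.

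We have $\tau_i>0$ for $i\le10$, $\tau_{10}>2.2$, and $-0.9<\tau_{11}<0$. This gives the lower bound on $\sum\tau_i$. For the upper bound, $\tau_7=(1/B-H)/D<0.07$, and the values $B_{\max}-A_{\min}$ in rows 1–6 and 8–10 add up to less than $9.8$.

Finally, $\vartheta=B(B-A')$, where $A'$ is the second coordinate of $F$. The table gives $\vartheta_7>130$, $\vartheta_{10}>-7$, and $\vartheta_i>0$ in all other rows. $\square$

**Theorem 9.** *Suppose that (H2.1)–(H2.3) hold. Put $\bar p=-(\varphi\circ\zeta)'$, and let $s_1\le\infty$ be its first positive zero.*

*(a) For $0<s<s_1$, the LS path follows $\zeta([0,s])$ within distance $o(1)$. It takes $\Theta(\kappa^{1/3})$ iterations to do so, and at least*

$$(1.1-o(1))\,\kappa^{1/3}\int_0^s\Big(\frac{q(\zeta,\zeta')^2}{2\bar p}\Big)^{1/3}ds'.\tag{22}$$

*(b) There is an absolute constant $\theta_0>0$ with the following property. Let $n\ge3$ and $s_1<\infty$. Put $\varphi_1=\varphi(\zeta(s_1))$ and $\Gamma=\{z\in M:\varphi(z)=\varphi_1\}$. Suppose that $\gamma>0$ on $\Gamma$ and that*

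$$0<\frac{h(z,v)}{\gamma(z)}<\theta_0\,\frac{q(z,v)}{\|\nabla c(z)\|}\tag{23}$$

*for all $z\in\Gamma$ and all unit $v$ tangent to $\Gamma$. Then, for some $b>0$, LS needs $\Theta(\kappa)$ iterations to reach $f<\varphi_1-b$, and $\|g_k\|$ stays above a positive constant until then. In particular, ${\rm NI}_{\rm LS}(\varepsilon)=\Omega(\kappa)$ for all small $\varepsilon$.*

Condition (23) says that $\Gamma$ is convex within $M$, with curvature small compared with the curvature of $M$ in $R^n$.

*Proof.* (a) While $(x,v)$ stays in a small neighborhood of $(\zeta,\zeta')([0,s])$, the slope $p$ is bounded below, and the errors in Lemma 2 are $O(\kappa^{-1/3})$. By Lemmas 3 and 8, $(H,A)$ lies in $R_1$ at iteration $j+4$ and then visits the rectangles cyclically. Call eleven such steps a *round*.

By (12), (15), and (21), the end points of the rounds satisfy the recurrences of Lemma 6, with

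$$(1-o(1))\ell\le t_i\le(10+o(1))\ell .$$

Apply that lemma up to the first round at which $(x,v)$ leaves the neighborhood or the total length exceeds $s$. It excludes the first alternative for large $\kappa$ and proves convergence to $\zeta$. The sum $\kappa^{-1/3}\sum t_i/\ell$ converges to the integral in (22). This gives both iteration bounds.

(b) We take $\theta_0$ small in terms of Table 1 and the constants $e_0,C_0$ of Lemma 2 for $\mathcal R=\bigcup R_i$. It is therefore absolute.

For an iterate with $(H,A)\in\mathcal R$, the point $x$ is within $o(1)$ of $M$, the direction $v$ is within $o(1)$ of a tangent vector, and $f-\varphi=O(\kappa\ell^4+1/\kappa)=o(1)$. By (9), $\eta/\nu=h\|\nabla c\|/(\gamma q)$. By (23) and compactness, we can thus fix $b,p_0,h_0>0$ such that

$$\gamma\ge h_0,\qquad h\ge h_0,\qquad 0<\eta\le\theta_0\nu$$

whenever $|f-\varphi_1|\le2b$ and $p\le2p_0$. Part (a), with $s$ close to $s_1$, provides an iterate with $|f-\varphi_1|\le b/4$ and

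$$(H,A)\in R_1,\qquad \nu\le2\theta_0,\qquad p\le p_0 .\tag{24}$$

We claim that (24) holds at the start of every later round, for as long as $f\ge\varphi_1-b$.

Under (24), we have $\ell/p=O(1)$ and $e\le6\theta_0^2$. Apply Lemma 2 eleven times. Its errors, and the relative changes in $p,\ell,\eta,\nu$, are at most an absolute multiple of $\theta_0^2$, plus $o(1)$. By Lemma 8, the iterates pass through all the rectangles and return to $R_1$.

Let a prime denote the value at the end of the round. Summing (14) and using (21) gives

$$\frac{p'}{p}=1-\hat\tau\eta+\hat\vartheta\nu^2,\qquad \tfrac12\le\hat\tau\le11,\qquad 99\le\hat\vartheta=O(1).\tag{25}$$

Here the terms $O(\ell^2)$ have been absorbed in $\hat\tau$, using $p\eta=h\ell\ge h_0\ell$. Also,

$$\nu'/\nu=(p'/p)^{-2/3}(1+O(\ell)).$$

If $\nu\ge\theta_0$, then (25) gives $p'/p\ge1+88\theta_0^2$, so $\nu'<\nu$. If $\nu<\theta_0$, then $\nu'\le2\theta_0$. Thus the bound on $\nu$ persists. By (9), this bound implies $p=\Omega(\kappa^{-1/2})$.

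Next, $p\nu^2=O(\ell\,(\kappa p^2)^{-1/3})$. By (25), there is a constant $K_1$ such that

$$p'\le p-h_0\ell/4\qquad\text{whenever } p\ge K_1\kappa^{-1/2}.\tag{26}$$

For smaller $p$ we have $p'\le2K_1\kappa^{-1/2}$. So $p'\le p_0$ in both cases, which proves the claim.

While (26) applies, $p^{2/3}$ falls by $\Omega(\kappa^{-1/3})$ per round, so this phase lasts $O(\kappa^{1/3})$ rounds. In each of them,

$$f-f'=O(p\ell)=O(p^2-p'^2).$$

The total decrease in this phase is $O(\bar p(s)^2)+o(1)$, with a constant independent of $s$. It is below $b/4$ if $s$ was chosen close enough to $s_1$.

From then on $p\asymp\kappa^{-1/2}$, and hence $\ell\asymp\kappa^{-1/2}$. By (12), each round lowers $f$ by an amount of order $p\ell\asymp1/\kappa$. A decrease between $b/2$ and $2b$ remains before $f<\varphi_1-b$, so $\Theta(\kappa)$ rounds are needed. In all phases $\|g_k\|\ge\gamma(x_k)$ is bounded below. $\square$

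In the final phase, the cosine of the angle between $d_k$ and $-g_k$ is $O(\kappa^{-1/2})$, and the steps have length of order $\kappa^{-1/2}$. The self-restarting argument of [8] does not apply, because even these short steps change the gradient by an amount of order one.

## 5. Test Problems

Write $x=(y,w)\in R^{n-1}\times R$ and consider the Rosenbrock-type function

$$f(y,w)=\|y-ae_1\|^2+\frac\kappa2\big(\|y\|^2-w\big)^2 .\tag{27}$$

It satisfies (H2.1) and (H2.2). The only critical point of $\varphi|_M$ is a nondegenerate minimizer, and every steepest descent curve converges to it.

**Theorem 10.** *For every $n\ge3$ there are $a>0$ and a nonempty open set of starting points with the following property. For each $x_0$ in this set and each sufficiently small fixed $\varepsilon>0$, Algorithm 1 applied to (27) satisfies*

$${\rm NI}_{\text{LS-CD}}(\varepsilon)=\Theta(\kappa^{1/3}),\qquad {\rm NI}_{\rm CD}(\varepsilon)=\Omega(\kappa^{1/2}),\qquad {\rm NI}_{\rm LS}(\varepsilon)=\Omega(\kappa)$$

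*as $\kappa\to\infty$, for every choice of steps satisfying (7). The first estimate also holds for LS+.*

*Proof.* By Theorems 5, 7, and 9, it suffices to verify (H2.3) and the hypotheses of Theorem 9(b). Put $\bar r=1/\theta_0$ and $R=\bar r/(2a)$, and let $z_0=(Re_2,R^2)$.

In the coordinates $y$, the metric of $M$ is $I+4yy^T$. The initial velocity of $\zeta$ is therefore

$$y'(0)=\frac{ae_1-R(1+4R^2)^{-1}e_2}{\sqrt{a^2+R^2/(1+4R^2)}} .$$

By (19), $y''$ is parallel to $y$. Hence $y$ stays in a plane and conserves its angular momentum

$$L=\frac{aR}{\sqrt{a^2+R^2/(1+4R^2)}},$$

which tends to $\bar r$ as $a\to0$. The unit speed condition gives

$$(y^Ty')^2\,(1+4\|y\|^2)=\|y\|^2-L^2 .\tag{28}$$

Equation (19) also gives $w''=2\|y'\|^2/(1+4w)\ge2/(1+4w)^2$. So $w$ is unbounded along $\zeta$, and $s_1<\infty$.

At $s_1$ we have $y^Ty'=ae_1^Ty'$. Since $\|y'\|\le1$, (28) yields

$$0\le\|y\|^2-L^2\le a^2(1+4\|y\|^2).$$

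Thus, as $a\to0$, the set $\Gamma$ tends to the sphere $\|y\|=\bar r$ in $M$. For $a=0$ and unit $v$ tangent to that sphere,

$$h=\frac{2}{1+4\bar r^2},\qquad \gamma=\frac{2\bar r}{\sqrt{1+4\bar r^2}},\qquad q=2,\qquad \|\nabla c\|=\sqrt{1+4\bar r^2}.$$

Hence $h\|\nabla c\|/(\gamma q)=1/(2\bar r)=\theta_0/2$. By continuity, (23) holds for a small fixed $a>0$.

Since $\bar p'(s_1)=-h<0$, both $s_1$ and $\varphi_1$ depend continuously on $z_0$. So (23) persists for nearby points of $M$. Finally, every $x_0\in R^n$ close enough to $z_0$ satisfies (H2.3), with a landing point close to $z_0$. $\square$

For $n=2$ and $a=1$, (27) is the classical Rosenbrock function, usually taken with $\kappa=200$. The standard start $(-1.2,1)$ satisfies (H2.3) and lands at $y_0\approx-1.0340$. Here

$$I(s_\infty)=\int_{y_0}^1(1-y)^{-1/3}dy=\tfrac32(1-y_0)^{2/3}.$$

Theorem 5 therefore gives

$${\rm NI}_{\text{LS-CD}}(K\kappa^{-1/2})\sim\frac{6}{\Lambda}(1-y_0)^{2/3}\kappa^{1/3}\approx2.203\,\kappa^{1/3}.$$

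In the plane, the geodesic and the steepest descent curve coincide up to the minimizer. By (22), LS asymptotically needs at least $1.1\Lambda/4>1.2$ times as many iterations as the hybrid. By Theorem 7, CD needs $\Omega(\kappa^{1/6})$ times as many. The same conclusions hold for the extended Rosenbrock function from its standard start, because its identical blocks evolve identically.
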